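# A Short Proof of the Optimal Approximation of Ellipsoids by Bounded Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chassein determined the best inner approximations of a nondegenerate ellipsoid in $\mathbb R^n$ by bounded (budgeted) uncertainty sets aligned with its axes. One approximation contains the largest possible scaled copy of the ellipsoid, and the other has the largest volume. We give short, self-contained proofs of both results.

For the first problem, Chebyshev's sum inequality shows that every competing set contains one explicit point, and the length of that point gives the sharp bound. No symmetrization and no optimization over the budget are needed. The same inequality solves the volume problem for each budget. We also show that the solution of the first problem is unique among centered, aligned sets if $n\ge2$, and that allowing arbitrary invertible affine images of bounded uncertainty sets improves neither optimal value.

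**Keywords** Robust optimization; Ellipsoid; Budgeted uncertainty; Chebyshev's sum inequality.

## 1 Introduction

In robust optimization, the shape of the uncertainty set decides what kind of problem has to be solved. The ellipsoids of Ben-Tal and Nemirovski [1] turn a linear program into a conic quadratic one. The bounded uncertainty sets of Bertsimas and Sim [3], which limit each deviation and also their weighted sum, keep it linear. One would therefore like to replace a given ellipsoid by a bounded uncertainty set and lose as little as possible.

Chassein [4] formulated two versions of this task, *ratio approximation* and *volume approximation*, and solved both. His main result says that the budget $\sqrt n$, with deviations proportional to the semi-axes, is optimal for ratio approximation [4, Theorem 3.1]. He also determines the sets of largest volume [4, Theorem 4.4] and transfers both results to rotated ellipsoids [4, Theorem 5.1].

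### 1.1 Contribution

We prove these three theorems by a shorter route. The main simplification is in the upper bound for ratio approximation.

The proof in [4] translates both set inclusions into exact inequalities, using five auxiliary lemmas in all. It shows by symmetrization that the normalized deviations may be taken equal. It then maximizes the minimum of two piecewise defined functions of the budget.

We use one test point instead. Normalize the ellipsoid to the unit ball and sort the deviations. If a bounded uncertainty set contains the ball of radius $r$, then it contains $r\,(1,\dots,1,\theta,0,\dots,0)$, where $0\le\theta<1$ and the entries in parentheses sum to $\sqrt n$. This holds *whatever the budget of the set is*, and it takes one line to verify. The point must lie in the unit ball, which gives the sharp bound on $r$.

The closest work before [4] is that of Bertsimas, Pachamanova, and Sim [2]. They compare the Euclidean norm with the norm defined by a bounded uncertainty set with equal deviations. The inclusions in our feasibility step go back to them, and we reprove these. Gotoh and Uryasev [6] compare the same family of norms with $\ell_p$-norms. One could also obtain the ratio theorem from the equal-deviation case by the symmetry arguments of Banach–Mazur theory (see [9]). That route still needs a symmetrization followed by an optimization over the budget, and ours avoids both.

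The tools are classical. Lemma A.1 is Chebyshev's sum inequality, and Lemma A.2 is a special case of the majorization inequality for convex functions, proved by the usual sign-change argument (see [7, 8]). Lemma 4.1 is the Irwin–Hall formula, also used in [4], with its standard inclusion–exclusion proof; see [5] for more on these polytopes. The averaging over signs in Theorem 5.2 is a standard device of Banach space theory [9]. Our contribution is the test point argument, which we have not seen applied to this problem before.

### 1.2 Structure of the Paper

Section 2 states the two problems and normalizes them. Sections 3 and 4 solve them for axis-parallel ellipsoids, Section 5 treats general ellipsoids, and Section 6 concludes. The Appendix proves the two inequalities on which the argument rests. No result of [4] is assumed.

## 2 Notation

Write $[n]=\{1,\dots,n\}$. Let $\|\cdot\|$ be the Euclidean norm, $B$ its closed unit ball, $e_i$ the unit vectors, and $\mathbf 1$ the all-ones vector. For a positive definite matrix $M$, put
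$$\mathcal E(a^0,M)=\{x:(x-a^0)^TM(x-a^0)\le1\},\qquad \mathcal E(M)=\mathcal E(0,M).$$
Throughout, $D=\operatorname{diag}(d_1^{-2},\dots,d_n^{-2})$ with all $d_i>0$. The *bounded uncertainty set* with deviations $a_1,\dots,a_n>0$ and budget $\Gamma\in(0,n]$ is
$$\mathcal U(a,\Gamma)=\Big\{x:\ |x_i|\le a_i\ \ \forall i\in[n],\quad \sum_{i=1}^n\frac{|x_i|}{a_i}\le\Gamma\Big\}.$$
The budget $0$ gives a single point and can be ignored. We abbreviate $P_\Gamma=\mathcal U(\mathbf 1,\Gamma)$. The two problems of [4] are
$$\max_{r,a,\Gamma}\ r\quad\text{s.t.}\quad r\mathcal E(D)\subset\mathcal U(a,\Gamma)\subset\mathcal E(D),\tag{AP-R}$$
$$\max_{a,\Gamma}\ \operatorname{vol}(\mathcal U(a,\Gamma))\quad\text{s.t.}\quad\mathcal U(a,\Gamma)\subset\mathcal E(D).\tag{AP-V}$$

Let $w(\Gamma)\in\mathbb R^n$ have $\lfloor\Gamma\rfloor$ leading ones, followed (if $\Gamma<n$) by $\Gamma-\lfloor\Gamma\rfloor$ and then zeros. Its entries are nonincreasing and sum to $\Gamma$. Its length
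$$\rho(\Gamma)=\|w(\Gamma)\|=\sqrt{\lfloor\Gamma\rfloor+(\Gamma-\lfloor\Gamma\rfloor)^2}$$
is continuous and strictly increasing in $\Gamma$.

**Normalization.** Dividing each coordinate $x_i$ by $d_i$ maps $r\mathcal E(D)$ to $rB$ and replaces $a_i$ by $a_i/d_i$. It preserves inclusions and multiplies all volumes by the same factor. The ball is also invariant under permutations of the coordinates. In the proofs we may therefore assume
$$\mathcal E(D)=B\qquad\text{and}\qquad a_1\ge a_2\ge\dots\ge a_n.\tag{1}$$

## 3 Ratio Approximation

**Theorem 3.1.** *An optimal solution of* (AP-R) *is*
$$r^*=\frac1{\sqrt{\lfloor\sqrt n\rfloor+(\sqrt n-\lfloor\sqrt n\rfloor)^2}},\qquad\Gamma^*=\sqrt n,\qquad a_i^*=r^*d_i\quad\forall i\in[n].$$
*For $n\ge2$ it is the only optimal solution.*

*Proof.* Assume (1) and put $w=w(\sqrt n)$, so that $r^*=1/\|w\|$.

*Feasibility.* The Cauchy–Schwarz inequality gives $B\subset P_{\sqrt n}$, and Lemma A.2 gives $P_{\sqrt n}\subset\|w\|B$. Multiplying by $r^*$ yields $r^*B\subset\mathcal U(r^*\mathbf 1,\sqrt n)\subset B$.

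*Optimality.* Let $rB\subset\mathcal U\subset B$, where $\mathcal U=\mathcal U(a,\Gamma)$ and $r>0$. Since $re_i\in\mathcal U$, we have $rw_i\le r\le a_i$ for all $i$. The numbers $w_i$ are nonincreasing and the numbers $1/a_i$ are nondecreasing. Hence Chebyshev's inequality (Lemma A.1) and $\frac r{\sqrt n}\mathbf 1\in\mathcal U$ give
$$\sum_{i=1}^n\frac{rw_i}{a_i}\ \le\ \frac rn\Big(\sum_{i=1}^nw_i\Big)\Big(\sum_{i=1}^n\frac1{a_i}\Big)\ =\ \sum_{i=1}^n\frac{r/\sqrt n}{a_i}\ \le\ \Gamma.\tag{2}$$
Thus $rw\in\mathcal U\subset B$, and so $r\le1/\|w\|=r^*$.

*Uniqueness.* Let $n\ge2$ and $r=r^*$. The point $x=rw\in\mathcal U$ has length $1$, and $x_1=r\ge x_2>0$. Suppose that $a_1>r$. Since $1/a_1\le1/a_2$, the point $x+\varepsilon(e_1-e_2)$ lies in $\mathcal U$ for small $\varepsilon>0$. Its squared length is $1+2\varepsilon(x_1-x_2)+2\varepsilon^2>1$, a contradiction. So $a_i=r$ for all $i$, and (2) reads $\sqrt n\le\Gamma$. Finally, $rw(\Gamma)\in\mathcal U\subset B$ gives $\rho(\Gamma)\le\rho(\sqrt n)$, that is, $\Gamma\le\sqrt n$. □

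For $n=1$ the parameters are not unique, because every pair with $a_1\Gamma=d_1$ describes the interval $\mathcal E(D)$ itself.

## 4 Volume Approximation

We first compute the volume and then optimize it for a fixed budget. Define
$$F_n(\Gamma)=\frac1{n!}\sum_{k=0}^{\lfloor\Gamma\rfloor}(-1)^k\binom nk(\Gamma-k)^n,\qquad f_n(\Gamma)=\frac{F_n(\Gamma)}{\rho(\Gamma)^n}.$$

**Lemma 4.1.** $\operatorname{vol}(\mathcal U(a,\Gamma))=2^nF_n(\Gamma)\prod_{i=1}^na_i$.

*Proof.* By scaling and sign symmetry, it suffices to show that the part of the simplex $\{y\ge0:\sum_iy_i\le\Gamma\}$ inside $[0,1]^n$ has volume $F_n(\Gamma)$. The part of the simplex on which $k$ prescribed coordinates are at least $1$ is a translate of $\{y\ge0:\sum_iy_i\le\Gamma-k\}$. It has volume $\max\{\Gamma-k,0\}^n/n!$. Inclusion–exclusion gives the claim. □

**Lemma 4.2.** *For fixed $\Gamma\in(0,n]$, the unique optimal choice of $a$ in* (AP-V) *is $a_i=d_i/\rho(\Gamma)$ for $i\in[n]$.*

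*Proof.* Assume (1) and put $w=w(\Gamma)$ and $\rho=\rho(\Gamma)$. The choice $a=\mathbf 1/\rho$ is feasible by Lemma A.2. For any feasible $a$, the point $(a_1w_1,\dots,a_nw_n)$ lies in $\mathcal U(a,\Gamma)\subset B$. Lemma A.1 and the inequality of arithmetic and geometric means give
$$1\ \ge\ \sum_{i=1}^na_i^2w_i^2\ \ge\ \frac{\rho^2}n\sum_{i=1}^na_i^2\ \ge\ \rho^2\Big(\prod_{i=1}^na_i\Big)^{2/n}.\tag{3}$$
So $\prod_ia_i\le\rho^{-n}$, with equality only if all $a_i$ equal $1/\rho$. Now apply Lemma 4.1. □

**Theorem 4.3.** *The function $f_n$ attains its maximum on $(0,n]$. A pair $(\Gamma^*,a^*)$ is optimal for* (AP-V) *if and only if $\Gamma^*$ maximizes $f_n$ and*
$$a_i^*=\frac{d_i}{\sqrt{\lfloor\Gamma^*\rfloor+(\Gamma^*-\lfloor\Gamma^*\rfloor)^2}}\quad\forall i\in[n].$$

*Proof.* By Lemmas 4.1 and 4.2, the best volume for the budget $\Gamma$ is $2^nf_n(\Gamma)\prod_id_i$, and it is attained only at $a_i=d_i/\rho(\Gamma)$. The maximum of $f_n$ exists because $f_n$ is continuous on $(0,n]$ and constant on $(0,1]$. □

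As in [4], we write $\Gamma^*(n)$ for such an optimal budget. It is called a minimizer of $f_n$ there, but a maximizer is meant, since (AP-V) maximizes volume.

It is also observed in [4] that the deviations of Lemma 4.2 are optimal for (AP-R) when $\Gamma$ is fixed. This follows from the inequalities above. Assume (1), let $(r,a,\Gamma)$ be feasible with $r>0$, and let $g$ be the geometric mean of the $a_i$. Then $r\le a_n\le g$, and (2) gives $\Gamma\ge\frac r{\sqrt n}\sum_i1/a_i\ge r\sqrt n/g$. Since $g\le1/\rho(\Gamma)$ by (3), we obtain
$$r\le\frac{\min\{1,\Gamma/\sqrt n\}}{\rho(\Gamma)}.$$
The choice $a=\mathbf 1/\rho(\Gamma)$ attains this bound, because $\min\{1,\Gamma/\sqrt n\}B\subset P_\Gamma$.

## 5 General Ellipsoids

Let $M=RDR^T$, where $R$ is orthogonal with columns $R_1,\dots,R_n$. Following [4], we call the sets $a^0+R\,\mathcal U(a,\Gamma)$ *rotated bounded uncertainty sets*. For ratio approximation, the ellipsoid $\mathcal E(a^0,M)$ is scaled about its center.

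**Theorem 5.1.** *Let $\Gamma^*=\sqrt n$ for ratio approximation and $\Gamma^*=\Gamma^*(n)$ for volume approximation. An optimal inner approximation of $\mathcal E(a^0,M)$ by a rotated bounded uncertainty set consists of all $x$ for which some $z\in\mathbb R^n$ satisfies*
$$-z_i\le R_i^T(x-a^0)\le z_i,\quad \rho(\Gamma^*)\,z_i\le d_i\quad\forall i\in[n],\qquad\sum_{i=1}^n\frac{\rho(\Gamma^*)\,z_i}{d_i}\le\Gamma^*.$$

*Proof.* The isometry $x\mapsto R^T(x-a^0)$ maps $\mathcal E(a^0,M)$ to $\mathcal E(D)$ and $a^0+R\,\mathcal U(a,\Gamma)$ to $\mathcal U(a,\Gamma)$, so Theorems 3.1 and 4.3 apply. The system is solvable exactly when $z_i=|R_i^T(x-a^0)|$ solves it. This means that $R^T(x-a^0)\in\mathcal U(a^*,\Gamma^*)$ with $a_i^*=d_i/\rho(\Gamma^*)$. □

This completes the proofs of the three theorems of [4]. The following supplement shows that nothing is gained by choosing a different center or orientation.

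**Theorem 5.2.** *The sets of Theorem 5.1 remain optimal for their respective problems among all sets $c+AP_\Gamma$ with $c\in\mathbb R^n$, $A$ invertible, and $\Gamma\in(0,n]$.*

*Proof.* This family is invariant under invertible affine maps. After applying $x\mapsto D^{1/2}R^T(x-a^0)$, we may assume that the ellipsoid is $B$. Both $B$ and $K=AP_\Gamma$ are convex and symmetric about $0$. Hence $c+K\subset B$ implies $K\subset B$, and $rB\subset c+K$ implies $rB\subset K$. So we may assume $c=0$ and $K\subset B$.

Let $u_i$ be the columns of $A$, let $v_i^T$ be the rows of $A^{-1}$, and put $a_i=\|u_i\|$. We show that $\mathcal U(a,\Gamma)$ is at least as good as $K$ for both problems. Let $\mathbb E$ denote the average over all $\sigma\in\{-1,1\}^n$. For $y\in P_\Gamma$,
$$\sum_ia_i^2y_i^2=\mathbb E\,\Big\|\sum_i\sigma_iy_iu_i\Big\|^2\le1,$$
so $\mathcal U(a,\Gamma)\subset B$. Hadamard's inequality $|\det A|\le\prod_ia_i$ gives $\operatorname{vol}(K)\le\operatorname{vol}(\mathcal U(a,\Gamma))$.

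Now let $rB\subset K$ with $r>0$. Then $A^{-1}(rB)\subset P_\Gamma$, so $r\|v_i\|\le1$ for all $i$ and $r\|\sum_i\sigma_iv_i\|\le\Gamma$ for all $\sigma$. From $v_i^Tu_i=1$ we get $1/a_i\le\|v_i\|$. Therefore $r\le a_i$ for all $i$, and
$$r^2\sum_ia_i^{-2}\le r^2\sum_i\|v_i\|^2=r^2\,\mathbb E\,\Big\|\sum_i\sigma_iv_i\Big\|^2\le\Gamma^2.$$
By the Cauchy–Schwarz inequality, $rB\subset\mathcal U(a,\Gamma)$. □

## 6 Conclusions

Both approximation problems are settled by testing a single point of the competing set. For ratio approximation the point depends only on $r$, $n$, and the order of the normalized deviations, which is why no optimization over the budget is needed. For volume approximation it is the point that spends the budget on the largest normalized deviations.

As in [4], the optimal budget for volume approximation is characterized as a maximizer of an explicit function of one variable. We have not studied its numerical approximation or whether it is unique. Another natural question is whether one test point still suffices for sets with several budget constraints.

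## References

[1] A. Ben-Tal and A. Nemirovski. Robust solutions of uncertain linear programs. *Operations Research Letters*, 25(1):1–13, 1999.

[2] D. Bertsimas, D. Pachamanova, and M. Sim. Robust linear optimization under general norms. *Operations Research Letters*, 32(6):510–516, 2004.

[3] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[4] A. Chassein. Approximation of ellipsoids using bounded uncertainty sets. Preprint, Technische Universität Kaiserslautern, 2016.

[5] A. Deza, J.-B. Hiriart-Urruty, and L. Pournin. Polytopal balls arising in optimization. Preprint, 2020.

[6] J. Gotoh and S. Uryasev. Two pairs of families of polyhedral norms versus $\ell_p$-norms: proximity and applications in optimization. *Mathematical Programming*, 156:391–431, 2016.

[7] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Second edition, Cambridge University Press, 1952.

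[8] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Second edition, Springer, 2011.

[9] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

## A Appendix

**Lemma A.1** (Chebyshev's sum inequality). *Let $p_1\ge\dots\ge p_n$. If $q_1\ge\dots\ge q_n$, then*
$$\sum_{i=1}^np_iq_i\ge\frac1n\Big(\sum_{i=1}^np_i\Big)\Big(\sum_{i=1}^nq_i\Big).$$
*If $q_1\le\dots\le q_n$, the reverse inequality holds.*

*Proof.* The left side minus the right side equals $\frac1n\sum_{i<j}(p_i-p_j)(q_i-q_j)$. □

**Lemma A.2.** *$P_\Gamma\subset\rho(\Gamma)B$ for every $\Gamma\in(0,n]$.*

*Proof.* Let $y\in P_\Gamma$. By symmetry we may assume $1\ge y_1\ge\dots\ge y_n\ge0$. Put $w=w(\Gamma)$, $m=\lceil\Gamma\rceil$, and $c=w+y$. The entries of $c$ are nonnegative and nonincreasing. Moreover, $w_i-y_i\ge0$ for $i<m$ and $w_i-y_i\le0$ for $i>m$. Hence $c_i(w_i-y_i)\ge c_m(w_i-y_i)$ for every $i$, and summing gives
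$$\|w\|^2-\|y\|^2\ \ge\ c_m\Big(\Gamma-\sum_{i=1}^ny_i\Big)\ \ge\ 0.\qquad\square$$
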